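# Spurious Minima of Unbounded Loss in Over-Parameterized Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a sum of $d$ orthonormal ReLU neurons by a sum of $k=d+m$ ReLU neurons, under Gaussian inputs and the squared loss. The spurious minima previously exhibited for this problem are mild: their loss is bounded, and they recover every target neuron up to sign. We prove that the over-parameterized landscape contains far worse ones. For an absolute constant $\epsilon>0$ and all $m\le\epsilon d$, any set of $n\le\epsilon(m^2/d)^{1/3}$ target neurons is missed entirely by some local minimum, whose loss is $\frac{\pi-3}{8\pi}n+O(1)$. This lower bound on the loss of the worst local minimum increases with the number of neurons, and reaches order $d^{1/3}$. The surplus neurons form antipodal pairs that imitate the second moments of the missed targets and are held in place by the linear part of the activation.

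## 1 Introduction

Widening a neural network is commonly expected to improve its loss landscape. Spurious (non-global) local minima should disappear, or at least be nearly as good as global ones. The standard model for testing this expectation is the loss

$$
\mathcal L(W)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^k[w_i\cdot x]_+-\sum_{j=1}^d[e_j\cdot x]_+\Big)^2. \tag{1}
$$

Here $[z]_+=\max\{z,0\}$, the $w_i$ are the rows of the $k\times d$ matrix $W$, and the target neurons $e_j$ form the standard basis. By rotation invariance, (1) covers every orthonormal target.

The evidence so far has been favorable. Spurious minima exist when $k=d$ [11], but several infinite families of them become saddles after one or two neurons are added [1]. Moreover, to our knowledge, every local minimum exhibited for $k\ge d$ has bounded loss and a neuron near each line $\mathbb Re_j$. Its main defect is that some neurons point the wrong way. One may therefore hope that every local minimum of the over-parameterized loss has essentially learned the target. We show that this is false.

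**Theorem 1** (Informal). *Let $k=d+m$, with $m$ at most a small constant times $d$.*

- *Once $m$ exceeds a constant times $\sqrt d$, there are local minima at which all $k$ neurons are nearly orthogonal to some target neuron.*
- *The number of missed targets and the loss can both be of order $(m^2/d)^{1/3}$. For $m$ proportional to $d$, this is $d^{1/3}$.*
- *These minima trap gradient flow from an open set, and persist under small perturbations of the target.*

The building block comes from Arjevani and Field [1, Example 2(3)]. In their type I family with $k=d+1$, one target neuron $e_j$ is represented by two rows converging to $+\frac12e_j$ and $-\frac12e_j$. Such an *antipodal pair* can open in a transverse direction $\eta$, becoming roughly $\frac12(\pm e_j+\eta)$. This adds $\eta\eta^\top$ to the second moment of the network. So $m$ pairs with $|\eta|^2\approx n/m$ can supply the second moments of $n$ absent targets.

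Ordinarily this arrangement is unstable: one neuron of a pair loses weight, moves outward, and reaches an absent target. Let $\varphi$ measure how weight is shared in the pair, with $\varphi=\pi/2$ for equal shares. At fixed second moment, the loss depends on $\varphi$ mainly through

$$
\sin\varphi\,\Big(\tfrac13|\eta|^3+\beta\cdot\eta\Big), \tag{2}
$$

where $\beta$ is the error in the linear part of the network. The cubic term drives the escape. We reverse a small fraction of the unpaired neurons, which makes $\beta\cdot\eta$ negative and of order $(dm)^{-1/2}$. Equal shares are then stable as long as $(n/m)^{3/2}\ll(dm)^{-1/2}$. This is the range in Theorem 1.

We now compare with earlier work.

**Over-parameterization and spurious minima.** Convergence guarantees are known at infinite or large polynomial width [6, 10], and near the global minimum [14]. Splitting a neuron may turn a minimum into a saddle [7]. For (1), this is proved in [12] for $k\le d$ under a bound on the norms. Zimmermann et al. [15] give a target with three neurons in the plane whose spurious minimum survives at every width. That target is fixed and not orthonormal. Our result concerns how bad the minima of (1) can be as the dimension and width grow.

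**Families of minima for orthonormal targets.** The symmetric families of [1–4] are described by Puiseux series. Their loss is $O(1/d)$ for type II and tends to $\frac12-\frac1\pi$ for type I. Using a block-symmetric ansatz and numerics, Huang, Loureiro and Sarao Mannelli [9] organize minima by their number of reversed neurons. Minima that miss targets lie outside these descriptions.

We use several known tools: the kernel formula of [5], the expansion of the loss in moments [8, 10], the substitution $w=|z|z$ [10, 14], and the cubic cost of splitting a neuron [13, 14]. The number of pairs grows with $d$, so we work in the full parameter space and not in a symmetric subspace. The new steps are the following.

- We choose coordinates in which the sharing of weight in a pair leaves the second moment exactly unchanged, and minimize the loss over a compact box.
- A variation acting on one row and one column turns a global energy bound into estimates for each neuron.
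- A matrix argument shows that the linear error must act on the pairs. This places every minimizer in the interior of the box.

**Organization of the paper.** Section 2 decomposes the loss. Section 3 introduces the box and estimates its minimizers. Section 4 shows that no constraint is active, and Section 5 draws the conclusions. The proofs of the estimates are in the appendix.

## 2 Moments and the loss function

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1=\sum_je_j$. Put

$$
h(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho-1-\frac{\rho^2}2,\qquad
\mathfrak h(z,z')=|z|^2|z'|^2\,h\Big(\frac{z\cdot z'}{|z||z'|}\Big).
$$

The function $h$ is even and nonnegative, and $h(\rho)=\rho^4/24+\cdots$. Set $h_1=h(1)=\frac{\pi-3}2$ and $\psi=h'(1)=\frac\pi2-1$. For unit vectors $u,u'$ with $u\cdot u'=\rho$, the formula of [5] reads

$$
2\pi\,\mathbb E\,[u\cdot x]_+[u'\cdot x]_+=\tfrac\pi2\rho+1+\tfrac12\rho^2+h(\rho).
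$$

Write each row as $w_i=\sigma_ip_i|z_i|z_i$, with sign $\sigma_i=\pm1$ and weight $p_i>0$. We call $(p_i,z_i)$ an *atom*, and regard each target neuron as an atom $(-1,e_j)$. Define

$$
b=\sum_{i=1}^kw_i,\qquad \beta=\frac\pi2(b-\mathbf 1),\qquad A=\sum_{i=1}^kp_iz_iz_i^\top-I.
$$

Then

$$
\mathcal E:=2\pi\mathcal L=\frac\pi4|b-\mathbf 1|^2+\frac12(\operatorname{tr}A)^2+\frac14\|A\|_F^2+\frac12\sum_{\text{atoms }i,i'}p_ip_{i'}\,\mathfrak h(z_i,z_{i'}). \tag{3}
$$

Partition $\{1,\dots,d\}$ into sets $B,\mathcal S,\mathcal P$ with $|B|=n$ and $|\mathcal P|=m+n$. For $j\notin B$, write $\xi_j=e_j+\theta_j$. Assign neurons as follows.

- An index $j\in B$ receives no neuron.
- An index $j\in\mathcal S$ receives one neuron, with $p=1$, $z=\xi_j$ and a fixed sign $c_j=\pm1$. We set $\eta_j=0$ and $s_j=0$.
- An index $j\in\mathcal P$ receives two neurons, with signs $+$ and $-$. They depend on $\theta_j$, an *offset* $\eta_j\perp e_j$ and an angle $\varphi_j\in(0,\pi)$:

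$$
p_+=\cos^2\tfrac{\varphi_j}2,\quad z_+=\xi_j+\tan\tfrac{\varphi_j}2\,\eta_j,\qquad
p_-=\sin^2\tfrac{\varphi_j}2,\quad z_-=\xi_j-\cot\tfrac{\varphi_j}2\,\eta_j.
$$

This uses $d+m$ neurons. For $j\in\mathcal P$, set $c_j=\cos\varphi_j$, $s_j=\sin\varphi_j$ and $\zeta_j=\eta_j/s_j$. Summing over the neurons assigned to any $j\notin B$ gives

$$
\sum p=1,\qquad \sum pz=\xi_j,\qquad \sum\sigma pz=c_j\xi_j+s_j\eta_j,\qquad \sum pzz^\top=\xi_j\xi_j^\top+\eta_j\eta_j^\top. \tag{4}
$$

For $|\theta_j|<1$, these parameters are smooth coordinates on an open set of matrices $W$. Indeed, the $e_j$-components of $\sqrt{p_\pm}\,z_\pm$ determine $\varphi_j$, and a linear map then recovers $\xi_j$ and $\eta_j$.

Let $\Theta,U,H$ be the $d\times d$ matrices with rows $\theta_j,\xi_j,\eta_j$, and let $c=(c_j)$. Rows and entries indexed by $B$ are zero. Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_j:j\in B\}$. By (4),

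$$
A=U^\top U+H^\top H-I=\Theta+\Theta^\top+\Theta^\top\Theta+H^\top H-P. \tag{5}
$$

In particular, $A$ does not depend on the angles $\varphi_j$.

*Cluster $j$* consists of the target atom $e_j$ and the neurons assigned to $j$. Write the last term of (3) as $\sum_jN_j+J$. Here $N_j$ collects the terms within cluster $j$, and $J$ the terms between different clusters. For $j\in B$ we have $N_j=h_1/2$.

**Lemma 1.** *Let $j\notin B$, and drop the index from its coordinates. Suppose that $a=|\theta|+|\eta|$ is below a small absolute constant and, for a pair, that $\varphi\in[\frac\pi3,\frac{2\pi}3]$. The following hold with absolute constants, derivatives $\nabla$ being taken in $(\theta,\eta)$.*

*(a) $N_j=\frac\psi2|\theta|^2+\frac{4h_1-\psi}2(\theta\cdot e_j)^2+R$, where $R$ is $C^2$ and*
$$|R|+|\partial_\varphi R|\le Ca^3,\qquad|\nabla R|\le Ca^2,\qquad\|\nabla^2R\|\le Ca.$$

*(b) There are scalars $\lambda,\lambda',\lambda''=O(a)$ such that, modulo multiples of $e_j$,*
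$$\nabla_\theta R=\lambda''\theta+\lambda'\eta,\qquad \nabla_\eta R=\lambda'\theta+\lambda\eta.$$

*(c) For a pair, $\lambda=\nabla^2_\eta R[y,y]$ for every unit $y\perp e_j,\theta,\eta$, and $\lambda=s|\eta|+O(|\theta|+|\eta|^2)$.*

**Example 1.** The proof shows that $R=\frac s3|\eta|^3+O(|\eta|^4)$ when $\theta=0$, which explains (2). As a formal check, consider the type I family of [1] with $k=d+1$. There $|\theta_j|\sim2d^{-1/2}$ for the single neurons, so $|\beta|\sim\psi|\theta_j|\sim(\pi-2)d^{-1/2}$. Minimizing (2) gives $|\eta|=\sqrt{\pi-2}\,d^{-1/4}$ and lowers $\mathcal L$ by $\frac{(\pi-2)^{3/2}}{3\pi}d^{-3/4}$. Both values agree with the series in [1].

## 3 Constrained minima: structure and basic properties

We choose four constants in order: a small $a_0$, a smaller $\gamma$, a large $K$, and finally a small $\epsilon$. Assume

$$
1\le m\le\epsilon d,\qquad 1\le n\le\epsilon(m^2/d)^{1/3}. \tag{6}
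$$

Constants denoted by $C$ or hidden in $O(\cdot)$ are absolute. They do not depend on $\gamma$ or $\epsilon$, nor on $K$ until $K$ is fixed in Proposition 2. The symbol $o(\cdot)$ refers to $\epsilon\to0$ with $a_0,\gamma,K$ fixed, uniformly in all other data. Put

$$
\delta=d^{-1/2},\qquad t=\sqrt{n/m},\qquad T=Kt,\qquad \nu=(dm)^{-1/2}.
$$

Condition (6) forces $m\ge\sqrt d$ and $d\ge\epsilon^{-5}$. It therefore gives

$$
m^{-1/2}\le t,\quad \delta\sqrt m=o(1),\quad \delta=o(t),\quad T^2=o(\delta),\quad mT^3=o(1),\quad \delta^2+t^3=o(\nu). \tag{7}
$$

**Definition 1.** Give the sign $-1$ to exactly $\lfloor\gamma^2d\rfloor$ of the indices in $\mathcal S$. Let $\Omega$ be the compact set of matrices whose coordinates satisfy

$$
\|\Theta\|_F\le a_0,\qquad |\eta_j|\le T,\qquad \tfrac\pi3\le\varphi_j\le\tfrac{2\pi}3\qquad(j\in\mathcal P).
$$

A *minimizer* is a point at which $\mathcal E$ attains its minimum over $\Omega$.

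Our goal is to show that every minimizer is interior. We use the notation

$$
a_j=|\theta_j|+|\eta_j|,\qquad X=\delta+\max_{j\notin B}\big(|\theta_j|+|\Theta e_j|+|Ae_j|\big),\qquad r=X+T,
$$

and write $J_i=\nabla_{z_i}J$ for each neuron $i$. The next lemma says that different clusters interact weakly.

**Lemma 2.** *Consider a point of $\Omega$ with $\|A\|_F\le1$. Then $\sum_iz_iz_i^\top\preceq CI$, $\|H\|\le2$, and $|He_j|^2\le2X$ for $j\notin B$. Moreover:*

*(a) $|J|\le C\sum_ja_j^4$ and $\sum_i|J_i|^2\le Cr^2\sum_ja_j^4$.*

*(b) $|J_i|^2\le Cr^4X$ for each neuron $i$, and $\sum_i(e_j\cdot J_i)^2\le Cr^4X$ for each $j\notin B$.*

*(c) The Hessian of $J$ in the neuron variables $(z_i)$ has norm at most $Cr^2$, and $|\partial_{\varphi_j}J|\le Cr^3$.*

**Lemma 3.** *On $\Omega$ we have $\mathcal E\ge\frac12nh_1-o(1)$. Every minimizer satisfies*

$$
\mathcal E\le\tfrac12nh_1+C\gamma^2,\qquad \|\Theta\|_F+\|A\|_F\le C\gamma,\qquad |\beta|+|\operatorname{tr}A|\le C\gamma\delta.
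$$

So the constraint on $\Theta$ is inactive. The remaining active constraints have independent gradients. Hence there are multipliers $\mu_j\ge0$, vanishing when $|\eta_j|<T$, such that

$$
\mathcal E+\frac12\sum_{j\in\mathcal P}\mu_j|\eta_j|^2 \tag{8}
$$

is stationary in all $\theta_j$ and $\eta_j$. Its Hessian is nonnegative on directions tangent to the active constraints. This yields the following.

**Lemma 4.** *At a minimizer, let $l\in\mathcal P$ and let $y\perp e_l$ be a unit vector. If $|\eta_l|=T$, assume also that $y\perp\eta_l$. Then*
$$y^\top Ay+\nabla^2_\eta N_l[y,y]+\mu_l\ge-C\gamma X.$$

**Proposition 1.** *At a minimizer, $X\le C\delta$, and $|\beta\cdot e_j|\le C\delta^2$ for all $j\notin B$.*

The stationarity equations now take a simple form.

**Lemma 5.** *At a minimizer, for all $j\in\mathcal P$ and all unit vectors $y$,*

$$
A\zeta_j+\Lambda_j\zeta_j+\beta=O(T\delta),\qquad\text{where }\Lambda_j=s_j^2|\zeta_j|+\mu_j+O(\delta), \tag{9}
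$$

$$
\psi\,\Theta y+UAy+(\beta\cdot y)\,c=O(T|Hy|)+o(t). \tag{10}
$$

## 4 Stability of the pairs

A minimizer could still reach the boundary in two ways. One pair might open much wider than the others, or the weights in a pair might become unequal. The cubic cost of opening excludes the first.

**Proposition 2.** *There is an absolute constant $C_*$ such that, if $K>C_*$, every minimizer satisfies $A\succeq-C_*tI$ and $|\zeta_j|\le C_*t$ for all $j\in\mathcal P$.*

Fix $K=C_*+2$. Then all $\mu_j$ vanish. The linear error excludes the second possibility. This is where the reversed neurons are used.

**Proposition 3.** *There is $\kappa>0$, depending only on $\gamma$, such that for small $\epsilon$ every minimizer satisfies*

$$
\beta\cdot\zeta_j\le-\kappa\nu,\qquad \partial_{\varphi_j}\mathcal E=c_js_j\,\beta\cdot\zeta_j+o(\nu)\qquad(j\in\mathcal P).
$$

## 5 Over-parameterization

**Theorem 2.** *There are absolute constants $\epsilon,C>0$ with the following property. Let $k=d+m$ with $1\le m\le\epsilon d$, and let $B$ be any set of $n$ target neurons, where $1\le n\le\epsilon(m^2/d)^{1/3}$. Then $\mathcal L$ has a spurious local minimum $W\in\mathbb R^{k\times d}$ such that:*

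1. *Every row is nonzero and makes an angle at most $C\sqrt{n/m}$ with a line $\mathbb Re_j$, $j\notin B$. In particular, for all $i$ and all $l\in B$,*
$$|w_i\cdot e_l|\le C\sqrt{n/m}\,|w_i|\le Cd^{-1/4}|w_i|.$$
2. *$\big|\mathcal L(W)-\frac{\pi-3}{8\pi}\,n\big|\le1$.*
3. *$W$ minimizes $\mathcal L$ on a compact neighborhood $\Omega$, and $\min_{\partial\Omega}\mathcal L>\mathcal L(W)$.*

**Proof.** Let $W$ be any minimizer. By Lemma 3 and Proposition 2, $\|\Theta\|_F<a_0$ and $|\eta_j|<T$. By Proposition 3, the derivative $\partial_{\varphi_j}\mathcal E$ would be negative if $\varphi_j=\pi/3$ and positive if $\varphi_j=2\pi/3$. Either contradicts minimality.

Thus every minimizer is interior, and statement 3 follows by compactness. Statement 1 follows from $a_j\le Ct$ and (7). Statement 2 follows from Lemma 3, which also gives $\mathcal L(W)>0$. The global minimum is $0$, so $W$ is spurious. ∎

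**Remark 1.** Statement 3 makes these minima robust.

- A continuous path of non-increasing loss that starts in the open set $\{W'\in\Omega:\mathcal L(W')<\min_{\partial\Omega}\mathcal L\}$ cannot leave $\Omega$. In particular, gradient flow started there never goes below $\mathcal L(W)$.
- Any continuous function close enough to $\mathcal L$, uniformly on $\Omega$, has a local minimum inside $\Omega$ of nearly the same value. This covers small perturbations of the target and, with high probability, empirical losses with sufficiently many samples.

By positive homogeneity, $W$ also remains a local minimum when the output weights are trained.

The annihilation mechanism of [1, 12] does act on these minima.

**Proposition 4.** *Suppose that $n$ exceeds a sufficiently large absolute constant. Splitting any neuron of $W$ indexed by $\mathcal S$ into two equal halves gives a critical point of width $k+1$ whose Hessian has a negative eigenvalue.*

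Yet as long as $m+1\le\epsilon d$, Theorem 2 applies at width $k+1$ with the same set $B$. So a family of minima can be annihilated at every step while the wider landscapes contain minima of ever larger loss.

## Concluding Comments

Even for an orthonormal target and a network wider by a constant factor, local optimality implies neither bounded loss nor recovery of the target neurons. The surplus neurons are what make the construction work. When $k=d$, two nearly collinear rows make $W$ nearly singular, so the second moment of the target cannot be matched.

Our result is a lower bound on the worst local minimum. We prove no upper bound, so the optimality of the exponent $1/3$ and of the threshold $\sqrt d$ remains open, as does the behavior for $k>(1+\epsilon)d$. The loss $d^{1/3}$ is unbounded but small compared with the variance of the labels, which has order $d$. The constants are not optimized, and the minima are not claimed to be isolated. Nor do we claim that random initialization finds them. Their existence shows that a guarantee of bounded loss at these widths must use more than local optimality.

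## A Supplementary material for Section 2

### A.1 Proof of Lemma 1

(a) For $\vartheta\in[0,\pi]$,

$$
h(\cos\vartheta)=\Big(\tfrac\pi2\cos\vartheta-1-\tfrac12\cos^2\vartheta\Big)+\big(\sin\vartheta-\vartheta\cos\vartheta\big). \tag{11}
$$

The second bracket is odd and analytic, with leading term $\vartheta^3/3$. It therefore equals $D^3G(D^2)$, where $D=\big|z/|z|-z'/|z'|\big|$ and $G$ is analytic near $0$. The function $v\mapsto|v|^3$ has a Lipschitz Hessian. Hence so does $\mathfrak h$ near $(e_j,e_j)$, with constants independent of $d$.

Expand $\mathfrak h$ to second order at $(e_j,e_j)$. The weights in a cluster sum to zero, so terms depending on only one argument cancel in $N_j$. The remaining bilinear term is

$$
(z-e_j)^\top\big(\psi I+(4h_1-\psi)e_je_j^\top\big)(z'-e_j).
$$

By (4), $\sum p(z-e_j)=\theta$, which gives the stated quadratic form. The bounds on $R$ follow from the Taylor remainder, since $z-e_j$ and $\partial_\varphi z$ are $O(a)$.

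(b) The function $R$ is invariant under orthogonal maps fixing $e_j$, applied to $\theta$ and $\eta$ together. Let $y\perp e_j,\theta,\eta$ be a unit vector. Reflection in $y$ shows that both gradients are orthogonal to $y$. For $v\perp e_j,y$, differentiate the equivariance of $\nabla_\eta R$ along the rotations generated by $yv^\top-vy^\top$. The $y$-component gives

$$
v\cdot\nabla_\eta R=(v\cdot\theta)\,\nabla_\theta\nabla_\eta R[y,y]+(v\cdot\eta)\,\nabla^2_\eta R[y,y].
$$

The same argument applies to $\nabla_\theta R$. The coefficients are independent of $y$ by invariance, and are $O(a)$ by (a). This proves (b) and the first claim of (c).

(c) Let $\theta=0$. The first bracket of (11) contributes an even analytic function of $|\eta|$ with no terms of degree at most two. The angles between the three atoms are analytic in $|\eta|\ge0$. So the second bracket contributes an analytic function with leading term

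$$
\tfrac13\Big[p_+p_-\big(\tan\tfrac\varphi2+\cot\tfrac\varphi2\big)^3-p_+\tan^3\tfrac\varphi2-p_-\cot^3\tfrac\varphi2\Big]|\eta|^3=\tfrac s3|\eta|^3.
$$

Hence $\lambda=s|\eta|+O(|\eta|^2)$ at $\theta=0$. Since $\nabla^2R$ is Lipschitz, a general $\theta$ changes $\lambda$ by $O(|\theta|)$. ∎

## B Supplementary material for Section 3

We write $\theta_{lj}=\theta_l\cdot e_j$, and similarly $\eta_{lj}$ and $z_{ij}$.

### B.1 Proof of Lemma 2

On $\Omega$ every neuron has weight at least $1/4$. With (5), this gives the bounds on $\sum z_iz_i^\top$ and $\|H\|$. For $j\notin B$, (5) also gives $|He_j|^2\le A_{jj}-2\theta_{jj}\le2X$. Consequently,

$$
\sum_{i\text{ outside cluster }j}z_{ij}^2\le4\big(|\Theta e_j|^2+|He_j|^2\big)\le CX. \tag{12}
$$

For atoms $i,i'$ in distinct clusters $j,j'$, put

$$
\rho_{ii'}=z_i\cdot z_{i'}=(z_i-e_j)\cdot z_{i'}+e_j\cdot(z_{i'}-e_{j'}).
$$

Put $\rho_{ii'}=0$ within a cluster. Using $\sum z_iz_i^\top\preceq CI$, (12) and $T^2\le\delta\le X$, we obtain

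$$
|\rho_{ii'}|\le Cr,\qquad \sum_{i,i'}\rho_{ii'}^4\le C\sum_ja_j^4,\qquad \sum_{i'}\rho_{ii'}^2\le CX.
$$

The last bound holds for every atom $i$ whose cluster is not in $B$.

Since $a_0$ and $T$ are small, $|\rho_{ii'}|\le1/4$. In this range $\mathfrak h$ is $\rho^4$ times a smooth function of $\rho$, $|z|^2$ and $|z'|^2$. Thus

$$
J_i=\sum_{i'}\Big(O(|\rho_{ii'}|^3)\,z_{i'}+O(\rho_{ii'}^4)\,z_i\Big), \tag{13}
$$

with scalar coefficients. It follows that $|J_i|^2\le Cr^2\sum_{i'}\rho_{ii'}^4$. This proves (a) and the first part of (b).

For the second part of (b), take the $e_j$-component of (13), and its Euclidean norm over the neurons outside cluster $j$. The terms $O(|\rho_{ii'}|^3)z_{i'j}$ with $i'$ in cluster $j$ contribute at most $Cr^2\sqrt X$. The symmetric matrix $(|\rho_{ii'}|^3)$, indexed by neurons, has row sums at most $CrX$. So by (12), all other terms contribute at most $CrX\sqrt X\le Cr^2\sqrt X$.

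For (c), the second derivative along a variation $(\dot z_i)$ is bounded by

$$
C\sum_{i,i'}\Big(\rho_{ii'}^2(\dot z_i\cdot z_{i'})^2+|\rho_{ii'}|^3|\dot z_i|^2\Big)\le C(r^2+rX)\sum_i|\dot z_i|^2.
$$

Finally, varying $\varphi_j$ changes two weights at rate $O(1)$ and two vectors $z_i$ at rate $O(T)$. So $|\partial_{\varphi_j}J|\le Cr^2X+CTr^2\sqrt X\le Cr^3$. ∎

### B.2 Proof of Lemma 3

*Lower bound.* The only negative terms of $J$ couple a neuron to a target. They sum to at least $-C\sum_ja_j^4$. Since $\psi>4h_1>1/4$ and $a_0$ is small, Lemma 1(a) gives, throughout $\Omega$,

$$
\mathcal E\ge\tfrac12nh_1+\tfrac1{10}\|\Theta\|_F^2+\tfrac14\|A\|_F^2-CmT^3. \tag{14}
$$

*A trial point.* For every pair take $\theta_j=0$ and $\varphi_j=\pi/2$. Let $M=\lfloor m/(2n)\rfloor$. For each $l\in B$, give $M$ pairs the offset $e_l/\sqrt{2M}$, and $M$ others the opposite offset. Give the remaining pairs offset zero. Then $H^\top H=P$, $|\eta_j|\le2t$, and the rows of all pairs sum to zero.

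For $j\in\mathcal S$ take $w_j=c_je_j+v$, where $v=(\mathbf 1-c)/|\mathcal S|$. Then $b=\mathbf 1$ and $|v|\le C\gamma\delta$. Hence $\|\Theta\|_F+\|A\|_F\le C\gamma$, and

$$
\operatorname{tr}A=\sum_{j\in\mathcal S}(|w_j|-1)=c\cdot v+O(d|v|^2)=O(\gamma^2).
$$

This point lies in $\Omega$. By Lemmas 1(a) and 2(a), its energy is at most $\frac12nh_1+C\gamma^2$. Comparison with (14) bounds $\Theta$ and $A$ at every minimizer.

*The linear error and the trace.* The gradient in $z_i$ of the first three terms of (3) is $p_ig_i$, where

$$
g_i=Az_i+\sigma_i|z_i|\,\beta+\tau_iz_i,\qquad \tau_i=2\operatorname{tr}A+\sigma_i\frac{\beta\cdot z_i}{|z_i|}. \tag{15}
$$

Stationarity for the single neuron of $l\in\mathcal S$ reads

$$
c_l|\xi_l|\,\beta+\tau_l\xi_l=-A\xi_l-\nabla N_l-J_l. \tag{16}
$$

The squared norms of the right sides sum to at most $C\gamma^2$. Project (16) orthogonally to $\xi_l$, square, and sum over $l$. Since $\sum\xi_l\xi_l^\top\preceq CI$, this gives $(|\mathcal S|-C)|\beta|^2\le C\gamma^2$. Thus $|\beta|\le C\gamma\delta$.

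For some $l$, the right side of (16) is $O(\gamma\delta)$. For that $l$ we get $\tau_l=O(\gamma\delta)$, and hence $\operatorname{tr}A=O(\gamma\delta)$. ∎

From now on we work at a minimizer. Lemma 3 and (7) give

$$
|\tau_i|\le C\gamma\delta,\qquad X\le r\le C\gamma,\qquad r^2\le C\gamma X. \tag{17}
$$

### B.3 Proof of Lemma 4

Vary $\eta_l$ with velocity $y$. The sum of the two rows of this pair then has some velocity $v$, with $|v|\le C$. For $j\in\mathcal S$, choose $\dot\theta_j$ so that $\dot w_j=-v/|\mathcal S|$. Along the resulting straight line in coordinates,

$$
\dot b=0,\qquad \sum_j|\dot\theta_j|^2\le C\delta^2,\qquad |\ddot b|+|\operatorname{tr}\ddot A|\le C,\qquad \|\dot A\|_F\le C(T+\delta).
$$

The bound $\sum z_iz_i^\top\preceq CI$ gives $\big|\sum_{j\in\mathcal S}w_j/|w_j|\big|\le C\sqrt d$. Therefore

$$
\operatorname{tr}\dot A=2y\cdot\eta_l+\sum_{j\in\mathcal S}\dot w_j\cdot\frac{w_j}{|w_j|}=O(T+\delta).
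$$

The second derivative of the first three terms of (3) is thus

$$
\beta\cdot\ddot b+(\operatorname{tr}\dot A)^2+\operatorname{tr}A\operatorname{tr}\ddot A+\tfrac12\|\dot A\|_F^2+\tfrac12\operatorname{tr}(A\ddot A)=y^\top Ay+O(\gamma\delta).
$$

The terms $N_j$ with $j\in\mathcal S$ contribute $O(\delta^2)$. The term $J$ contributes $O(r^2)=O(\gamma X)$. The claim follows because the second derivative of (8) is nonnegative. ∎

### B.4 Proof of Proposition 1

Put $\Lambda_l=\lambda_l+\mu_l$ for $l\in\mathcal P$. There is a unit vector $y\perp e_l,\theta_l,\eta_l$ with $y^\top Ay\le\|A\|_F/\sqrt{d-3}$. Lemmas 4 and 1(c) therefore give

$$
\Lambda_l\ge-C\gamma X. \tag{18}
$$

Fix $j\notin B$. For $l\in\mathcal S\setminus\{j\}$, the $e_j$-component of (16) is

$$
c_l|\xi_l|\,\beta\cdot e_j=-(\tau_l+\psi+\lambda_l'')\theta_{lj}-\xi_l\cdot Ae_j-e_j\cdot J_l.
$$

Square, sum over $l$, and use Lemma 2(b). This yields

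$$
|\beta\cdot e_j|\le C\delta X. \tag{19}
$$

Now vary row $j$ and column $j$ together:

$$
\dot\theta_j=\theta_j+\theta_{jj}e_j,\quad \dot\eta_j=0,\qquad \dot\theta_l=\theta_{lj}e_j,\quad \dot\eta_l=\eta_{lj}e_j\quad(l\ne j).
$$

Outside cluster $j$ this means $\dot z_i=z_{ij}e_j$. The derivative of (8) is zero. We estimate its five parts.

1. *The terms $Az_i$ in (15).* The sum of $p_iz_{ij}z_i$ over neurons outside cluster $j$ equals $Ae_j-\theta_j-\theta_{jj}\xi_j$. The total contribution is
$$
\dot\theta_j^\top A\xi_j+e_j^\top A(Ae_j-\theta_j-\theta_{jj}\xi_j)=|Ae_j|^2+\theta_j^\top A\theta_j\ge|Ae_j|^2-C\gamma X^2.
$$

2. *The other terms in (15).* Cluster $j$ contributes $O(\delta X)$. The remaining neurons contribute $(\beta\cdot e_j)\sum w_i\cdot e_j+\sum p_i\tau_iz_{ij}^2$. The first sum is $O(1)$, since $b\cdot e_j=1+O(\delta)$. By (12), (17) and (19), the total is $O(\delta X)$.

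3. *The term $N_j$.* By Lemma 1(a), it contributes at least $\frac12|\theta_j|^2-Cr^2X$.

4. *The other $N_l$ and the multipliers.* By Lemma 1(b), (18) and $|He_j|^2\le2X$, they contribute
$$
\sum_{l\ne j}\Big((\psi+\lambda_l'')\theta_{lj}^2+2\lambda_l'\theta_{lj}\eta_{lj}+\Lambda_l\eta_{lj}^2\Big)\ge\tfrac12\sum_{l\ne j}\theta_{lj}^2-CrX^{3/2}-C\gamma X^2.
$$

5. *The term $J$.* By Lemma 2(b) and (12), it contributes $O(r^2X)$.

Adding these and using (17), we obtain

$$
\big(|\theta_j|+|\Theta e_j|+|Ae_j|\big)^2\le C\delta X+C\sqrt\gamma\,X^2.
$$

Take the maximum over $j$. For small $\gamma$ this gives $X\le C\delta$. The second claim follows from (19). ∎

### B.5 Proof of Lemma 5

Now $a_j\le r\le2T$, and Lemma 2(b) gives $|J_i|\le CT^2\sqrt\delta=o(T\delta)$.

For a pair, the first three terms of (3) have $\eta_j$-gradient $\frac{s_j}2(g_+-g_-)$, modulo $e_j$. Again modulo $e_j$, this equals $A\eta_j+s_j\beta+O(\delta a_j)$. Stationarity and Lemma 1(b) therefore give

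$$
A\eta_j+s_j\beta+\Lambda_j\eta_j=O(T\delta)
$$

in the directions orthogonal to $e_j$. The $e_j$-component of the left side is $\eta_j\cdot Ae_j+s_j\beta\cdot e_j$, which is $O(T\delta)$ by Proposition 1. Dividing by $s_j$ gives (9). The formula for $\Lambda_j$ is Lemma 1(c).

Similarly, stationarity in $\theta_j$ gives

$$
\psi\theta_j+A\xi_j+c_j\beta=O(\delta)\,e_j-\lambda_j'\eta_j+O(\delta a_j)-\sum_iJ_i,
$$

the sum being over the neurons of cluster $j$. Regard each term on the right as row $j$ of a matrix.

- The first matrix is diagonal, with norm $O(\delta)=o(t)$.
- The second sends $y$ to a vector of norm $O(T|Hy|)$.
- The third has Frobenius norm at most $C\delta(1+T\sqrt m)=o(t)$.
- By Lemma 2(a), the fourth has Frobenius norm at most $CT(d\delta^4+mT^4)^{1/2}=o(t)$.

This proves (10). ∎

## C Supplementary material for Section 4

### C.1 Proof of Proposition 2

*Step 1: the offsets have little weight on the negative spectrum of $A$.* Let $Ay=-\ell y$ with $|y|=1$ and $\ell>0$. By (5),

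$$
|Hy|^2+\ell\le|Py|^2-2y\cdot\Theta y.
$$

Substitute (10), and use $y\cdot Uy\ge-C\gamma$ and $CT|Hy|\le\frac12|Hy|^2+o(t)$. We get

$$
|Hy|^2+\ell\le2|Py|^2+C|\beta\cdot y||c\cdot y|+\ell_0,
$$

where $0\le\ell_0=o(t)$ does not depend on $y$. Let $\Pi$ be the spectral projection of $A$ onto the eigenvalues below $-\ell_0$. Summing over an orthonormal eigenbasis of its range gives

$$
\sum_j|\Pi\eta_j|^2\le2n+C|\beta||c|\le3n.
$$

Since $s_j^2\ge3/4$, we have $\sum_j|\Pi\zeta_j|^2\le4mt^2$. So at least $m/2$ pairs satisfy $|\Pi\zeta_j|\le3t$. Call these pairs *good*.

*Step 2: some offset is short.* Let $j$ be a good pair with $|\zeta_j|$ minimal. Since $\|H\|\le2$ and $m^{-1/2}\le t$, another good pair $l$ satisfies $|\zeta_j\cdot\zeta_l|\le C_1t|\zeta_j|$, with $C_1$ absolute. Put $v=(I-\Pi)(\zeta_j-\zeta_l)$. Subtract the equations (9) for $j$ and $l$, and take the inner product with $v$. Since $v^\top Av\ge-\ell_0|v|^2$,

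$$
\Lambda_j\,\zeta_j\cdot v+\Lambda_l\,(-\zeta_l\cdot v)\le o(t^3).
$$

Both inner products are at least $|\zeta_j|^2-C_1t|\zeta_j|-18t^2$. Put $C_2=C_1+5$. If $|\zeta_j|\ge C_2t$, they both exceed $t^2$, while $\Lambda_j,\Lambda_l\ge t$. This is impossible. So some pair $j_0$ has $|\zeta_{j_0}|\le C_2t$.

*Step 3: all offsets are short.* Let $K>C_2$. The constraint on $\eta_{j_0}$ is inactive, so $\mu_{j_0}=0$ and $|\Lambda_{j_0}|\le Ct$. Lemmas 4 and 1(a) give $y^\top Ay\ge-Ct$ for every unit $y\perp e_{j_0}$. Since $|Ae_{j_0}|\le C\delta$, it follows that $A\succeq-CtI$.

For any pair $j$, subtract the equations (9) for $j$ and $j_0$. Taking the inner product with $v=\zeta_j-\zeta_{j_0}$ gives

$$
\Lambda_j\,\zeta_j\cdot v\le Ct|v|^2+Ct^2|v|+o(t^3).
$$

If $|\zeta_j|\ge2C_2t$, the left side is at least $\frac14|\zeta_j|^3$ and the right side is at most $Ct|\zeta_j|^2$. Thus $|\zeta_j|\le Ct$ in all cases. The constant $K$ entered only through the $o(\cdot)$ terms, so $C$ is independent of $K$. ∎

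### C.2 Proof of Proposition 3

With $K$ fixed, (9) becomes

$$
A\zeta_j+\beta=O(t^2). \tag{20}
$$

*Step 1: the linear error acts on the pairs.* We claim that $|H\beta|\ge4\kappa\delta$ for some $\kappa>0$ and all small $\epsilon$. Otherwise there is a sequence of instances and minimizers with $\epsilon\to0$ and $|H\beta|/\delta\to0$. Along this sequence, write $\approx$ when the norm of the difference tends to zero. Put

$$
\hat c=\delta c,\qquad \hat\beta=\beta/\delta,\qquad u=\delta\mathbf 1,\qquad G=H^\top H.
$$

All of these are bounded. Also $|u|=1$, $|\hat c|\to1$ and $\hat c\cdot u\to1-2\gamma^2$. By (10),

$$
\psi\Theta+UA+\hat c\,\hat\beta^\top\approx0. \tag{21}
$$

By (20), $\|HA\|_F\le C\delta\sqrt m\to0$, so $AG\approx0$. By assumption, $G\hat\beta\approx0$. Multiplying (21) on the right by $G$ gives $\Theta G\approx0$.

Next put

$$
D=G-P=A-\Theta-\Theta^\top-\Theta^\top\Theta.
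$$

We show that $D\approx0$. Since $\Theta^\top P=0$, we have $\|DP\|\le2(\|AP\|+\|\Theta P\|)$. Since $P=(G-D)P$, we have $AP\approx-ADP$ and $\Theta P\approx-\Theta DP$. Hence $\|DP\|\le C\gamma\|DP\|+o(1)$, and so $DP\approx0$. It follows that $D^3\approx GDG\approx0$. As $D$ is symmetric, $D\approx0$.

Let $V=I+\Theta$. We have shown that $V^\top V\approx I+A$. By Proposition 2, every singular value of the square matrix $V$ is therefore at least $1-o(1)$.

On the other hand, (4) gives

$$
b=V^\top c+\sum_js_j\eta_j+\sum_i\sigma_ip_i(|z_i|-1)z_i.
$$

The two sums have norms at most $C\sqrt m$ and $C(\sum_ja_j^2)^{1/2}$. Both are $o(\sqrt d)$. Since $b=\mathbf 1+O(\delta)$, we get $V^\top\hat c\approx u$, and so $\hat c^\top(VV^\top-I)\hat c\to0$. The matrix $VV^\top-I$ is positive semidefinite up to $o(1)$, so $VV^\top\hat c\approx\hat c$. Therefore

$$
Vu\approx\hat c,\qquad \Theta u\approx\hat c-u,\qquad Au\approx V^\top\hat c-u\approx0.
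$$

Applying (21) to $u$ now gives $\psi(\hat c-u)+(\hat\beta\cdot u)\hat c\approx0$. So $u$ is asymptotically parallel to $\hat c$. This contradicts $\hat c\cdot u\to1-2\gamma^2\in(0,1)$, and the claim follows.

*Step 2: it acts equally on all pairs.* By (20) and the symmetry of $A$, for all $j,l\in\mathcal P$,

$$
\beta\cdot\zeta_j=-\zeta_j^\top A\zeta_l+O(t^3)=\beta\cdot\zeta_l+O(t^3).
$$

Taking $l=j$ and using $A\succeq-CtI$ gives $\beta\cdot\zeta_j\le Ct^3$. There are at most $2m$ pairs, so by Step 1 some pair has $|\beta\cdot\zeta_l|\ge2\kappa\nu$. Since $t^3=o(\nu)$, that inner product is negative, and every pair satisfies $\beta\cdot\zeta_j\le-\kappa\nu$.

*Step 3: the derivative in $\varphi_j$.* The matrix $A$ does not depend on $\varphi_j$. By Lemmas 1(a) and 2(c), $N_j$ and $J$ contribute $O(t^3)$. The two rows of the pair sum to

$$
c_j\xi_j+s_j\eta_j+\sum\sigma p\,(|z|-1)z.
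$$

Since $\eta_j\perp e_j$, both $|z|-1$ and $\partial_{\varphi_j}|z|$ are $O(|\theta_j|+t^2)=O(\delta)$. The last sum therefore contributes $O(\delta|\beta|)=O(\delta^2)$ to $\beta\cdot\partial_{\varphi_j}b$. By Proposition 1, $\beta\cdot\xi_j=O(\delta^2)$. Hence

$$
\partial_{\varphi_j}\mathcal E=c_j\,\beta\cdot\eta_j+O(\delta^2+t^3)=c_js_j\,\beta\cdot\zeta_j+o(\nu),
$$

by (7). ∎

## D Supplementary material for Section 5

### D.1 Proof of Proposition 4

By (5) and Lemma 3,

$$
\sum_j|\zeta_j|^2\ge\|HP\|_F^2=n+\operatorname{tr}(PA)-\|\Theta P\|_F^2\ge n/2.
$$

Hölder's inequality gives $\sum_j|\zeta_j|^3\ge mt^3/C$. The mean $\bar\zeta$ of the $\zeta_j$ has norm at most $C/\sqrt m=Ct/\sqrt n$. Take the inner product of (9) with $\zeta_j-\bar\zeta$ and sum over $j$:

$$
\sum_j(\zeta_j-\bar\zeta)^\top A(\zeta_j-\bar\zeta)\le-\tfrac34\sum_j|\zeta_j|^3+Cmt^3/\sqrt n+o(mt^3).
$$

For large $n$, it follows that $A$ has an eigenvalue below $-t/C$. Fix $j\in\mathcal S$. Since $|Ae_j|\le C\delta=o(t)$, some unit vector $y\perp e_j$ has $y^\top Ay\le-t/C$.

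Split neuron $j$ into equal halves. The function computed by the network is unchanged, and the gradient in each half equals the gradient in the original neuron. So the new point is critical.

Now move the halves to $z_\pm=\xi_j\pm\alpha y$, keeping the weights $\frac12$ and the common sign $c_j$. Lemmas 1 and 2 still apply, since they do not involve signs. At $\alpha=0$ we have $\dot b=0$ and $\dot A=0$. The computation in Section B.3 therefore gives

$$
\frac{d^2\mathcal E}{d\alpha^2}\Big|_{\alpha=0}=y^\top Ay+O(\delta)<0.
$$

Hence the Hessian has a negative eigenvalue. ∎
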